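\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Exact Calibration at the Cutoff:\\
Isotonic Conformal Inference without an Oracle or a Split}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venn--Abers and self-calibrating conformal methods are exactly calibrated only
for an oracle prediction that uses the test label. Isotonic conformal selection
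obtains its local guarantees by splitting the calibration sample. We show that
one change to isotonic calibration gives exact guarantees with neither an oracle
nor a split: impute the test label by a uniform random number. For every
distribution, sample size and level $v$, the true success probability at the
point where the resulting predictor crosses $v$ has expectation exactly $v$,
with a natural convention when there is no crossing. Moreover, every stratum of
fixed mass just above this cutoff has expected success rate at least $v$, and
every such stratum just below it has expected success rate at most $v$. Neither
monotonicity nor smoothness is assumed. The proof rests on a convexity theorem
for the expected maximum of the empirical cumulative-sum process. In selection,
the $k$ weakest discoveries contain on average at most $qk$ false ones, for every
$k$ and all calibration and test sizes, and the pooled false discovery rate can
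be controlled at the same time. The predictor has no tuning parameter and keeps
the $n^{-2/3}$ excess risk of isotonic regression.
\end{abstract}

\noindent\textbf{Keywords:} calibration; conformal selection; isotonic
regression; local false discovery rate; Venn--Abers prediction.

\section{Introduction}

A calibrated prediction is usually acted on through a cutoff. A laboratory
assays the compounds whose predicted chance of success is at least $0.8$, and a
clinic refers the patients whose predicted risk passes a set level. The cases
that decide whether the cutoff is well placed are those close to it. They are
also the cases most exposed to overfitting, because the cutoff was put where the
nearby calibration labels happened to look favorable.

\citet{bensimon2026} study such local guarantees through the level sets of an
isotonic calibrator. One of their objectives is self-calibration,
$\E[Y_{n+1}\mid \hat f(X_{n+1})]=\hat f(X_{n+1})$. Their transductive method
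tICP attains it in finite samples, as does the SC-CP method of
\citet{vanderlaan2024}, but only for a prediction computed from the unknown
response $Y_{n+1}$. Their selection method ICS controls the false discovery
rate (FDR) in each stratum, but it spends a separate fold on learning the strata
and does not control the pooled FDR. They show by counterexample that the
natural method without a split, Full SC-CS, loses the stratum guarantees. This
leaves a basic question. \emph{Can an isotonic predictor that is observable, and
is fitted on all the calibration data, carry an exact local guarantee?}

Self-calibration itself cannot be that guarantee. If $Y$ is Bernoulli$(p)$ and
independent of $X$, it forces an observable prediction to equal $p$ almost
surely. This cannot hold for two values of $p\in(0,1)$, since the two laws of the
sample have the same null sets. We therefore average differently.
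Self-calibration at level $v$ weights each calibration sample by how often its
predictor outputs $v$. We weight all calibration samples equally, and examine
the point where each predictor crosses $v$.

Put the base score on the quantile scale, let $\theta(s)$ be the true success
probability at score $s$, and let $\hat\tau_v$ be the score at which the
calibrated predictor reaches $v$. We obtain the following two properties for
every level $v$ and every stratum mass $d$:
\begin{alignat}{2}
&\text{Calibration at the Cutoff:}&\qquad&
\E\bigl[\theta(\hat\tau_v)\bigr]=v,\tag{i}\label{obj:point}\\
&\text{Validity of Adjacent Strata:}&\qquad&
\E\Bigl[\frac1d\int_{\hat\tau_v-d}^{\hat\tau_v}\theta\Bigr]\le v\le
\E\Bigl[\frac1d\int_{\hat\tau_v}^{\hat\tau_v+d}\theta\Bigr].
\tag{ii}\label{obj:strata}
\end{alignat}
Isotonic regression satisfies inequalities like \eqref{obj:strata} on its own
training labels, where they are its optimality conditions. Our main result is
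that, after one randomization, they hold for \emph{fresh} labels. There is no
error term, and $\theta$ may be any measurable function. The randomization is to
compute the Venn--Abers fit with the test label replaced by a uniform random
number. Table~\ref{tab:compare} compares the resulting guarantees with earlier
ones.

\begin{table}[ht]
\centering\small
\caption{Finite-sample guarantees of isotonic conformal methods. The second
column records whether the prediction that carries the guarantee can be computed
without the test label.}
\label{tab:compare}
\begin{tabular}{lccl}
\toprule
Method & Observable & No split & Guarantee\\
\midrule
SC-CP & No & Yes & Oracle self-calibration and coverage\\
tICP & No & No & Oracle self-calibration and coverage\\
sICP, ICS & Yes & No & Coverage and FDR in strata learned on another fold\\
Full SC-CS & Yes & Yes & None\\
This paper & Yes & Yes & \eqref{obj:point}, \eqref{obj:strata}, local and pooled FDR\\
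\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Exact calibration of an observable predictor.} Uniform imputation
attains \eqref{obj:point} and \eqref{obj:strata} for every distribution and
sample size (Theorems~\ref{thm:point} and~\ref{thm:strata}). Its excess squared
risk over the best monotone recalibration is $O(n^{-2/3})$, also for every
distribution (Theorem~\ref{thm:accuracy}).

\item \textbf{A convexity theorem.} The expected maximum of the empirical
cumulative-sum process is a convex functional of the regression function. Its
gradient is the mean selection rule of our predictor, up to a factor $n+1$
(Theorem~\ref{thm:convex}). Property \eqref{obj:strata} follows by comparing
$\theta$ with its shifts.

\item \textbf{Local error control for selection without a split.} Selecting the
candidates with prediction at least $1-q$ bounds the expected number of false
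discoveries among the $k$ weakest selections by $qk$, for every $k$. A single
check on the calibration data adds pooled FDR control. If $\theta$ is monotone,
every subset of the selections chosen from the scores has FDR at most $q$
(Theorem~\ref{thm:selection}). For $k=1$, a variant needs only exchangeability
(Theorem~\ref{thm:exch}).
\end{itemize}

\section{Background and Related Works}

\subsection{Setting}

We observe calibration data $(X_i,Y_i)$, $i\le n$, and test covariates
$X_{n+j}$, $j\le m$, where $n,m\ge1$. All $n+m$ pairs are i.i.d., except in
Theorem~\ref{thm:exch}. A base predictor $f$ is fixed. Each observation has a
success label $Z\in\{0,1\}$. The main example is $Z=\ind\{Y>c\}$, but any
criterion applied to all observations is allowed, including a multivariate one.
For $Y\in[0,1]$, drawing $Z\sim\mathrm{Bernoulli}(Y)$ turns the calibration
results into statements about the conditional mean of $Y$.

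Our procedures use only the order of the scores $f(X_i)$, with ties broken by
independent uniform variables. In the analysis we may therefore replace each
score by its randomized population quantile $S_i\sim\mathrm{Unif}(0,1)$. These
quantiles never have to be computed. Let $\theta(s)=\Pbb(Z=1\mid S=s)$ for
$s\in(0,1)$, and extend it by
\begin{equation}\label{eq:extend}
\theta(s)=0\quad(s\le0),\qquad \theta(s)=1\quad(s\ge1).
\end{equation}
The population and empirical gains from a cutoff $t\in[0,1]$ at level $v$ are
\[
F_v(t)=\int_t^1(\theta(s)-v)\,ds,\qquad
\widehat T_v(t)=\sum_{i=1}^n(Z_i-v)\ind\{S_i>t\}.
\]
Maximizing $F_v$ minimizes the classification risk among cutoffs when a false
discovery costs $v$ and a missed success costs $1-v$.

\subsection{Isotonic and Venn--Abers Calibration}

The isotonic least-squares fit to a sequence $y_1,\dots,y_N$ has $i$th value
\begin{equation}\label{eq:maxmin}
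\max_{a\le i}\ \min_{b\ge i}\ \frac{y_a+\dots+y_b}{b-a+1}
\end{equation}
\citep[Section~1.4]{robertson1988}. Venn--Abers prediction \citep{vovk2014}
refits after adding the test point with each possible label. The fit that uses
the true label is self-calibrated, and \citet{vanderlaan2024,vanderlaan2025}
extend this to regression and general losses.

For observable predictors, the distribution-free results that we know are
approximate. Examples are the bounds of \citet{gupta2021} for binning without a
split and of \citet{rossellini2026} for isotonic regression. \citet{barber2020}
and \citet{gupta2020} show that informative distribution-free confidence
statements about $\theta$ at a continuously distributed test score are
impossible. Property \eqref{obj:point} is consistent with this, since it is an
identity for an expectation at a point chosen by the data.

\subsection{Conformal Selection and Errors at the Boundary}

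Write $\cH_0=\{j:Z_{n+j}=0\}$ and $\cH_1=\{j:Z_{n+j}=1\}$. Conformal selection
\citep{jin2023} returns a set $\cR$ with
$\mathrm{FDR}(\cR)=\E[|\cR\cap\cH_0|/(|\cR|\vee1)]\le q$. Recent work bounds
the false discovery proportion along the whole path of such sets
\citep{song2026,zhu2026}. Control of a pooled proportion allows the last
candidates admitted to be mostly false.

For independent $p$-values with uniform nulls, the support line procedure of
\citet{soloff2024} addresses this by controlling the expected maximum local FDR
under monotonicity. \citet{xiang2025} show, without monotonicity, that it
controls the \emph{boundary FDR}, the probability that the last discovery is
false. \citet{gao2026} show that this can fail for conformal $p$-values in
novelty detection, and give corrected procedures. These are the closest
precedents for our selection results, and Proposition~\ref{prop:blind} is in the
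spirit of the telescoping argument of \citet{soloff2024}. The boundary FDR is the
case $k=1$ of our criterion. We control every $k$ with a single cutoff that
depends only on the calibration data and one uniform draw, and we need no null
distribution. Other related guarantees hold with high probability under
monotonicity \citep{muller2025}, or up to a stability term
\citep{angelopoulos2026}.

\subsection{Expected Maxima}

Differentiating an expected maximum to study the maximizer is a known device for
Brownian motion with drift \citep{janson2013,pimentel2014} and in online learning
\citep{abernethy2014}. Predicting by the difference of two empirical optima also
appears in online learning \citep{cesabianchi2011}. When noise is added to a
drift, convexity of the expected maximum in the drift is immediate. Here the law
of the noise changes with $\theta$, and with a fixed design the expected maximum
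is multilinear and in general not convex. Theorem~\ref{thm:convex} shows that a
random design restores convexity.

\section{Isotonic Calibration with Uniform Imputation}

Let $S_{(1)}<\dots<S_{(n)}$ be the sorted calibration scores, and put $S_{(0)}=0$
and $S_{(n+1)}=1$. The labels in this order form a binary word
$z=z_1\cdots z_n$. For $s\in(0,1)$ let $t=\#\{i\le n:S_i\le s\}$. For
$u\in[0,1]$, define $\hat f_u(s)$ as the value at the inserted position of the
isotonic fit to
\[
z_1,\dots,z_t,\ u,\ z_{t+1},\dots,z_n.
\]
Thus $(\hat f_0,\hat f_1)$ is the Venn--Abers pair. We draw one independent
$U\sim\mathrm{Unif}(0,1)$, use it for all test points, and set
\[
\hat f=\hat f_U,\qquad
\hat\tau_v=\inf\{s\in(0,1):\hat f(s)\ge v\},\qquad \inf\emptyset=1.
\]

A cutoff can be computed without refitting. Fix $v\in(0,1)$. For a word $y$ of
any length $N$, let
\[
M(y)=\max_{0\le t\le N}\ \sum_{i>t}(y_i-v)
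\]
be its largest suffix sum, so that $M(z)=\max_t\widehat T_v(t)$.
Algorithm~\ref{alg:cutoff} takes $O(n)$ operations after sorting.

\begin{algorithm}[ht]
\caption{Cutoff of the Uniformly Imputed Predictor}\label{alg:cutoff}
\KwIn{Sorted calibration data, level $v$, uniform variable $U$}
$T_t\leftarrow\sum_{i>t}(z_i-v)$ for $t=0,\dots,n$\;
$L_t\leftarrow\max_{a\le t}T_a$ and $R_t\leftarrow\max_{b\ge t}T_b$ for
$t=0,\dots,n$\;
$I\leftarrow\min\{t:L_t-R_t\ge v-U\}$, or $I\leftarrow n+1$ if there is no such
$t$\;
\Return $S_{(I)}$\;
\end{algorithm}

\begin{lemma}[Closed form of the cutoff]\label{lem:cutoff}
The predictor $\hat f$ is nondecreasing, and for $s\in(0,1)$ we have
$\hat f(s)\ge v$ if and only if $s\ge S_{(I)}$. In particular
$\hat\tau_v=S_{(I)}$. Moreover, $\widehat T_v(\hat\tau_v)\ge M(z)-1$.
\end{lemma}

The cutoff of ordinary isotonic regression maximizes $\widehat T_v$. The
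randomization therefore gives up at most one unit of this criterion. All proofs
are in Appendix~\ref{app:proofs}.

\subsection{Theoretical Results for Calibration}

We begin with an identity that holds for each word. The chance that the
algorithm stops at an observation does not depend on that observation's label,
yet the label at which it stops has mean $v$.

\begin{proposition}[The cutoff ignores its own label]\label{prop:blind}
Fix a binary word $z$ of length $n$ and let $w_i(z)=\Pbb_U(I=i)$. For
$1\le i\le n$,
\begin{equation}\label{eq:w}
w_i(z)=M(z_1\cdots z_{i-1}\,\zero\one\,z_{i+1}\cdots z_n)
      -M(z_1\cdots z_{i-1}\,\one\zero\,z_{i+1}\cdots z_n),
\end{equation}
which does not involve $z_i$. Furthermore,
\begin{equation}\label{eq:balance}
\sum_{i=1}^nw_iz_i+w_{n+1}=v,\qquad \sum_{i=1}^nw_i(1-z_i)+w_0=1-v.
\end{equation}
\end{proposition}

Property \eqref{obj:point} follows, even conditionally on the design.

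\begin{theorem}[Exact calibration at the cutoff]\label{thm:point}
For every $n$, every $\theta$ and every $v\in(0,1)$,
\[
\E\bigl[\theta(\hat\tau_v)\mid S_1,\dots,S_n\bigr]=v\qquad\text{a.s.}
\]
\end{theorem}

\paragraph{Remark (the endpoints).}
Convention \eqref{eq:extend} enters Theorem~\ref{thm:point} only when $\hat f$
does not cross $v$. Some convention is needed, because $\theta$ may stay on one
side of $v$. Its effect is exponentially small when the best cutoff is interior.
Indeed, if $\Gamma=\max F_v-\max\{F_v(0),F_v(1)\}$, then Lemma~\ref{lem:cutoff}
and Hoeffding's inequality give
$\Pbb(\hat\tau_v\in\{0,1\})\le2\exp\{-2n(\Gamma-1/n)_+^2\}$.

\medskip
Without continuity, the value of $\theta$ at one point says nothing about the
test points near it. Our main theorem covers them.

\begin{theorem}[Validity of all adjacent strata]\label{thm:strata}
For every $n$, every $\theta$, every $v\in(0,1)$ and every $d\in(0,1]$,
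property \eqref{obj:strata} holds. Equivalently, and with no endpoint convention,
\begin{align*}
\Pbb\bigl(Z_{n+1}=0,\ \hat\tau_v\le S_{n+1}<\hat\tau_v+d\bigr)&\le(1-v)\,d,\\
\Pbb\bigl(Z_{n+1}=1,\ \hat\tau_v-d\le S_{n+1}<\hat\tau_v\bigr)&\le v\,d.
\end{align*}
\end{theorem}

The proof compares $\theta$ with other regression functions. For measurable
$\eta:(0,1)\to[0,1]$, draw $n+1$ i.i.d.\ observations with uniform scores and
regression function $\eta$. Let $\Psi(\eta)$ be the expectation of $M$ on their
sorted labels.

\begin{theorem}[Convexity of the expected maximum]\label{thm:convex}
The functional $\Psi$ is convex. If the calibration data have regression
function $\theta$, then for every $\eta$,
\begin{equation}\label{eq:subgradient}
\E\int_{\hat\tau_v}^1(\eta-\theta)\ \le\ \frac{\Psi(\eta)-\Psi(\theta)}{n+1}.
\end{equation}
\end{theorem}

Validity alone is easy to obtain, since a rule that returns the cutoff $1$ with
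probability $v$ and $0$ otherwise satisfies \eqref{obj:point} and
\eqref{obj:strata}. The next result shows that our predictor is also accurate.
Let $t_v$ be the smallest maximizer of $F_v$, and let
$\Reg_v=F_v(t_v)-\E F_v(\hat\tau_v)$.

\begin{theorem}[Accuracy]\label{thm:accuracy}
For every $\theta$ and every $v\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] $\Reg_v\le2\sqrt{v(1-v)/(n+1)}$.
\item[(b)] If $F_v(t_v)-F_v(t)\ge\lambda(t-t_v)^2/2$ for all $t$, where
$0<\lambda\le n$, then $\Reg_v\le28\lambda^{-1/3}n^{-2/3}$.
\item[(c)] For every nondecreasing $g:(0,1)\to[0,1]$,
\[
\E\bigl(Z_{n+1}-\hat f(S_{n+1})\bigr)^2\le
\E\bigl(Z_{n+1}-g(S_{n+1})\bigr)^2+58\,n^{-2/3}.
\]
\end{enumerate}
\end{theorem}

The rate $n^{-2/3}$ is the classical minimax rate for monotone regression; see
\citet{groeneboom2014}.

\section{From Calibrated Cutoffs to Selection}

Fix $q\in(0,1)$, put $v=1-q$, and select
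\[
\cR=\{j\le m:\hat f(S_{n+j})\ge1-q\}.
\]
Algorithm~\ref{alg:cutoff} computes this set in $O(n\log n+m)$ operations. The
cutoff does not depend on the test pool, so candidates can be processed as they
arrive. Let $\cR^{(k)}$ consist of the $k$ selected candidates with the lowest
scores, and let $\mathcal N^{(k)}$ consist of the $k$ unselected candidates with
the highest scores. If fewer than $k$ are available, all of them are taken.

For pooled control without monotonicity we add one check on the calibration
data. With $\gamma_n=2+\sqrt{n\log(2n)/2}$, set $\cR^\dagger=\cR$ if
$M(z)\ge\gamma_n$, and $\cR^\dagger=\emptyset$ otherwise.

\subsection{Theoretical Results for Selection}

\begin{theorem}[Local and pooled error control under i.i.d.\ sampling]
\label{thm:selection}
For all $n$, $m$ and $\theta$, the following hold.
\begin{enumerate}
\item[(a)] For every $k\in\{1,\dots,m\}$,
\[
\E|\cR^{(k)}\cap\cH_0|\le qk,\qquad
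\E|\mathcal N^{(k)}\cap\cH_1|\le(1-q)k.
\]
For fixed $n$ and $k$, we also have
$\liminf_{m\to\infty}k^{-1}\E|\cR^{(k)}\cap\cH_0|\ge q-\Pbb(\hat\tau_v=0)$.
\item[(b)] The set $\cR^\dagger$ satisfies the first bound in (a) for every $k$,
and $\mathrm{FDR}(\cR^\dagger)\le q$. Moreover,
\[
\Pbb(\cR^\dagger\ne\cR)\le\exp\bigl\{-2n\bigl(F_v(t_v)-\gamma_n/n\bigr)_+^2\bigr\}.
\]
\item[(c)] Suppose that $\theta$ is nondecreasing. Then
$\mathrm{FDR}(\mathcal A)\le q$ for every $\mathcal A\subseteq\cR$ chosen as a
function of the calibration data, $U$ and the test scores.
\end{enumerate}
\end{theorem}

By (a), the stratum of the $k$ weakest selections, reported whenever it is full,
has FDR at most $q$. The two bounds in (a) together show that the cutoff is
neither too liberal nor too conservative at any scale $k$. Since one predictor
serves all levels, the theorem also applies inside $\cR$: for each $q'<q$, the
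$k$ candidates just above the prediction level $1-q'$ contain on average at most
$q'k$ false discoveries. The check in (b) changes the output with exponentially
small probability whenever some cutoff has positive gain. Part (c) covers each
selected level set of $\hat f$, every union of them, and every top-$k$ list drawn
from $\cR$.

For $k=1$, a variant works under exchangeability alone. Sort the null
calibration points together with all $m$ test points. Write $\zero$ for each
calibration point and $\one$ for each test point, and call the word $y$. Compute
the weights \eqref{eq:w} for $y$ at level
\[
v'=\frac{m}{m+q(n+1)},
\]
and let $W_j$ be the weight at the position of test point $j$. By
\eqref{eq:balance}, $\sum_jW_j\le v'$. With probability $W_j/v'$, select $j$ and
all candidates with higher scores. With the remaining probability, select
nothing.

\begin{theorem}[Boundary FDR control under exchangeability]\label{thm:exch}
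If the $n+m$ observations are exchangeable, then the probability that this rule
makes a selection and its weakest selection is null is at most $q$.
\end{theorem}

\paragraph{Remark (novelty detection).}
Suppose that all calibration points are null, that $\cH_0$ is fixed, and that the
null scores are exchangeable given the non-null scores. The same proof then gives
the bound $q|\cH_0|/m$ for all $n$ and $m$, with no correction to the level.

\paragraph{Remark (connection to Full SC-CS).}
For binary outcomes, threshold $c=0$ and deterministic $p$-values, the Full SC-CS
$p$-value of \citet{bensimon2026} is $1-\hat f_0(S_{n+j})$. That method therefore
selects $\{j:\hat f_0(S_{n+j})\ge1-q\}$, which is a subset of $\cR$. By
Theorem~\ref{thm:selection}(c), it controls the FDR when $\theta$ is monotone.
Without monotonicity, its FDR and boundary FDR can exceed $q$ by an arbitrarily
large factor (Example~\ref{ex:zero}). Imputing the least favorable label is thus
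no substitute for imputing a uniform one.

\section{Conclusion}

Uniform imputation makes isotonic calibration exactly valid at its cutoffs and in
the strata on either side of them. It uses every calibration label, needs no test
label, and keeps the usual rate of convergence. The guarantees average over the
calibration sample and over $U$. Unlike those of ICS, they are not conditional on
a fitted partition. Example~\ref{ex:top} shows that, without an assumption such
as monotonicity, they cannot be extended to all subsets of the selections.

Two questions remain open. We do not know whether
Theorem~\ref{thm:selection}(a) holds under exchangeability alone. We also treat
bounded real responses through Bernoulli labels, which discards the benefit of
low noise, and we do not know whether exactness requires this.

\appendix
\section{Proofs}\label{app:proofs}

We extend $M$ linearly to formal linear combinations of binary words, and let
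concatenation distribute over sums. Put
\[
\Delta=\one-\zero,\qquad \Omega=\zero\one-\one\zero .
\]
For example, $M(y\Delta y')$ means $M(y\one y')-M(y\zero y')$. Expanding shows
that
\begin{equation}\label{eq:commute}
x\Delta-\Delta x=\Omega\qquad\text{for both }x=\zero\text{ and }x=\one.
\end{equation}
We write $z_{a:b}=z_a\cdots z_b$, which is empty if $a>b$. Directly from the
definition of $M$,
\begin{equation}\label{eq:pad}
M(\zero y)=M(y),\qquad M(y\one)=M(y)+1-v.
\end{equation}
We drop the subscript $v$ when the level is fixed.

\subsection{Proof of Lemma~\ref{lem:cutoff}}

\begin{proof}
Let $t=\#\{i\le n:S_i\le s\}$. By \eqref{eq:maxmin}, $\hat f_u(s)\ge v$ if and
only if there is an $a\le t$ such that $u-v+T_a-T_b\ge0$ for all $b\ge t$. This
is the condition $L_t-R_t\ge v-u$. Since $L_t-R_t$ is nondecreasing in $t$, for
$u=U$ the condition holds exactly when $t\ge I$, that is, when $s\ge S_{(I)}$.
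As $v$ is arbitrary, $\hat f$ is nondecreasing.

Write $M=M(z)$, which equals $\max(L_t,R_t)$ for every $t$. If $I\le n$, then
$L_I\ge R_I-(1-v)$, so $L_I\ge M-(1-v)$. If $I\ge1$, then
$R_{I-1}\ge L_{I-1}-v$, so $R_{I-1}\ge M-v$. This settles $I=0$ and $I=n+1$,
because $\widehat T(0)=L_0$ and $\widehat T(1)=R_n$.

Otherwise $\widehat T(\hat\tau)=T_I$, and $L-R$ increases strictly from $I-1$ to
$I$. If $L_I>L_{I-1}$, then $T_I=L_I\ge M-1$. If $R_{I-1}>R_I$, then
$T_{I-1}=R_{I-1}$, so $T_I\ge T_{I-1}-(1-v)\ge M-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blind}}

\begin{proof}
Separating the suffixes that contain the inserted entry from those that do not
gives
\[
M(z_{1:t}\,u\,z_{t+1:n})=\max(L_t+u-v,\ R_t).
\]
The derivative in $u$ is $\ind\{L_t-R_t\ge v-u\}$ almost everywhere. Integrating
over $u\in[0,1]$,
\begin{equation}\label{eq:cdf}
\Pbb_U(I\le t)=M(z_{1:t}\,\Delta\,z_{t+1:n}),\qquad 0\le t\le n.
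\end{equation}
Subtracting consecutive values and using \eqref{eq:commute} gives
$w_i=M(z_{1:i-1}\,\Omega\,z_{i+1:n})$, which is \eqref{eq:w}.

The combination $\zero z_i-z_i\zero$ equals $\Omega$ if $z_i=\one$ and vanishes
if $z_i=\zero$. Hence
\[
\sum_{i=1}^nw_iz_i
=\sum_{i=1}^n\bigl\{M(z_{1:i-1}\,\zero\,z_{i:n})-M(z_{1:i}\,\zero\,z_{i+1:n})\bigr\}
=M(\zero z)-M(z\zero).
\]
By \eqref{eq:cdf}, $w_{n+1}=1-M(z\one)+M(z\zero)$. The sum of the two
expressions is $1+M(\zero z)-M(z\one)$, which equals $v$ by \eqref{eq:pad}. The
second identity in \eqref{eq:balance} follows because $\sum_{i=0}^{n+1}w_i=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:point}}

\begin{proof}
Condition on the scores. The labels $z_i$ are then independent with means
$\theta(S_{(i)})$. Since $w_i$ does not involve $z_i$, we have
$\E[w_i]\,\theta(S_{(i)})=\E[w_iz_i]$. By Lemma~\ref{lem:cutoff},
\eqref{eq:extend} and \eqref{eq:balance},
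\[
\E\,\theta(\hat\tau)=\sum_{i=1}^n\E[w_i]\,\theta(S_{(i)})+\E[w_{n+1}]
=\E\Bigl[\sum_{i=1}^nw_iz_i+w_{n+1}\Bigr]=v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{lemma}[Positivity of double insertions]\label{lem:psd}
Let $z$ be a binary word of length $\ell\ge0$. The symmetric matrix $H$ with
\[
H(a,b)=M(z_{1:a}\,\Delta\,z_{a+1:b}\,\Delta\,z_{b+1:\ell}),
\qquad 0\le a\le b\le\ell,
\]
is positive semidefinite.
\end{lemma}

\begin{proof}
\emph{Step 1: padding.} Choose an integer $K$ with $K\min(v,1-v)\ge2$, and
consider $\zero^Kz\one^K$. The four coefficients in each entry of $H$ sum to
zero. By \eqref{eq:pad}, the matrix of $z$ is therefore a principal submatrix of
the matrix of the padded word. We may thus assume that $z$ is padded, and we let
$\ell$ denote its new length. We claim that
\begin{equation}\label{eq:boundary}
H(0,b)=H(a,\ell)=0\qquad\text{for all }a,b.
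\end{equation}
Call the two inserted letters $x$ and $x'$, in order.

If $x$ is inserted at the very start, then only the full word is a suffix
containing it. The initial segment through the last padding zero has sum at most
$2-Kv\le0$. The full word can thus be omitted from the maximum, so $M$ does not
depend on $x$. This gives $H(0,b)=0$.

If $x'$ is inserted at the very end, then every nonempty suffix contains it. The
suffix starting at the first padding one has sum at least $K(1-v)-2\ge0$. The
empty suffix can thus be omitted, so changing $x'$ from $\zero$ to $\one$ adds
exactly one to $M$, whatever $x$ is. This gives $H(a,\ell)=0$.

\emph{Step 2: mixed differences.} For $1\le a\le b\le\ell-1$ let
\[
\kappa(a,b)=H(a,b)-H(a-1,b)-H(a,b+1)+H(a-1,b+1).
\]
Applying \eqref{eq:commute} at the two distinct positions $a$ and $b+1$,
\begin{align*}
\kappa(a,b)
&=M\bigl(z_{1:a-1}\,(z_a\Delta-\Delta z_a)\,z_{a+1:b}\,
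(\Delta z_{b+1}-z_{b+1}\Delta)\,z_{b+2:\ell}\bigr)\\
&=-M(z_{1:a-1}\,\Omega\,z_{a+1:b}\,\Omega\,z_{b+2:\ell}).
\end{align*}
Start from the word with $\one\zero$ at both sites, and let $\mu$ be its value of
$M$. Changing $\one\zero$ to $\zero\one$ at a site raises a single suffix sum,
the one starting at the second letter of that site. All other suffix sums are
unchanged. Let $\alpha$ and $\beta$ be the raised sums for the two sites. Then
\[
\kappa(a,b)=\max(\mu,\alpha)+\max(\mu,\beta)-\max(\mu,\alpha,\beta)-\mu
=\min\{(\alpha-\mu)_+,(\beta-\mu)_+\}\ge0.
\]

\emph{Step 3: a sum of squares.} Telescoping and \eqref{eq:boundary} give
$H(a,b)=\sum_{a'=1}^{a}\sum_{b'=b}^{\ell-1}\kappa(a',b')$ for $a\le b$. Hence,
for all real $c_0,\dots,c_\ell$,
\[
\sum_{a,b}c_ac_bH(a,b)
=\sum_{1\le a'\le b'\le\ell-1}\kappa(a',b')\Bigl(\sum_{t=a'}^{b'}c_t\Bigr)^2
\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
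Let $N=n+1$, $h=\eta-\theta$ and $\psi(r)=\Psi(\theta+rh)$ for $r\in[0,1]$. Under
$\theta+rh$, one observation $(S,Z)$ has law $P_r=P_0+rQ$, where $Q$ is the
signed measure $h(s)\,ds\otimes(\delta_1-\delta_0)$. Regard $M$ as a bounded
symmetric function of $N$ observations; ties among the scores form a null set.
Then $\psi(r)=\int M\,dP_r^{\otimes N}$ is a polynomial in $r$, and
\[
\psi'(r)=N\int M\,d\bigl(P_r^{\otimes(N-1)}\otimes Q\bigr),\qquad
\psi''(r)=N(N-1)\int M\,d\bigl(P_r^{\otimes(N-2)}\otimes Q^{\otimes2}\bigr).
\]
Integrating a coordinate against $Q$ inserts $\Delta$ at score $s$ with weight
$h(s)\,ds$.

In $\psi''(r)$, fix the $N-2$ observations drawn from $P_r$. Let $c_t$ be the
integral of $h$ over the $t$th gap between their sorted scores, for
$0\le t\le N-2$. The integral over the last two coordinates is
$\sum_{a,b}c_ac_bH(a,b)$, which is nonnegative by Lemma~\ref{lem:psd}. Thus
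$\psi$ is convex, and so is $\Psi$.

In $\psi'(0)$, the first $N-1=n$ observations have the law of the calibration
sample. With $c_t=\int_{S_{(t)}}^{S_{(t+1)}}h$, equation \eqref{eq:cdf} gives
\[
\psi'(0)=N\,\E\sum_{t=0}^nc_t\,\Pbb_U(I\le t)=N\,\E\int_{\hat\tau}^1h.
\]
Now \eqref{eq:subgradient} is the inequality $\psi'(0)\le\psi(1)-\psi(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strata}}

\begin{proof}
Let $N=n+1$, and draw $N$ observations with regression function $\theta$.

\emph{The upper stratum.} Take $\eta(s)=\theta(s+d)$, using \eqref{eq:extend}.
Map each $(S,Z)$ to $(S-d,Z)$ if $S>d$, and to $(S+1-d,1)$ otherwise. The result
is an i.i.d.\ sample with uniform scores and regression function $\eta$. Its word
arises from the old word by deleting a prefix and appending as many ones.
Deleting a prefix cannot increase $M$, and each appended one adds $1-v$. Hence
$\Psi(\eta)-\Psi(\theta)\le N(1-v)d$. Also,
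\[
\int_{\hat\tau}^1(\eta-\theta)
=\int_1^{1+d}\theta-\int_{\hat\tau}^{\hat\tau+d}\theta
=d-\int_{\hat\tau}^{\hat\tau+d}\theta .
\]
Thus \eqref{eq:subgradient} gives $\E\int_{\hat\tau}^{\hat\tau+d}\theta\ge vd$.

\emph{The lower stratum.} Take $\eta(s)=\theta(s-d)$. Map each $(S,Z)$ to
$(S+d,Z)$ if $S<1-d$, and to $(S+d-1,0)$ otherwise. This again gives a sample
with regression function $\eta$. Write the old word as $yy'$, where $y'$ comes
from the scores above $1-d$. The new word is $y$ preceded by zeros, so its value
is $M(y)$. Every suffix of $y$ extends to a suffix of $yy'$, so
$M(y)+\sum_i(y'_i-v)\le M(yy')$. Taking expectations,
$\Psi(\eta)-\Psi(\theta)\le N(vd-\int_{1-d}^1\theta)$. Also,
\[
\int_{\hat\tau}^1(\eta-\theta)
=\int_{\hat\tau-d}^{\hat\tau}\theta-\int_{1-d}^1\theta .
\]
Thus \eqref{eq:subgradient} gives $\E\int_{\hat\tau-d}^{\hat\tau}\theta\le vd$.

Finally, the test point is independent of $\hat\tau$. By \eqref{eq:extend}, the
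two probabilities in the theorem equal
$\E\int_{\hat\tau}^{\hat\tau+d}(1-\theta)$ and
$\E\int_{\hat\tau-d}^{\hat\tau}\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accuracy}}

\begin{proof}
(a) Let $N=n+1$ and apply \eqref{eq:subgradient} with $\eta\equiv v$. Since
$\Psi(\theta)\ge NF_v(t_v)$, we get $\Reg_v\le\Psi(\eta)/N$. Here $\Psi(\eta)$ is
the expected maximum of a centered random walk with $N$ steps of variance
$v(1-v)$. Doob's $L^2$ inequality bounds it by $2\sqrt{Nv(1-v)}$.

For (b) and (c), put $G_v(t)=F_v(t_v)-F_v(t)$ and
$\omega_v(\epsilon)=\sup_t\{\epsilon|t-t_v|-G_v(t)\}$. We first show that
\begin{equation}\label{eq:oracle}
\Reg_v\le\omega_v(\epsilon)+\frac{27}{n\epsilon},\qquad0<\epsilon\le1.
\end{equation}
Let $\xi(t)=\{\widehat T_v(t)-\widehat T_v(t_v)\}/n+G_v(t)$.
Lemma~\ref{lem:cutoff} gives $G_v(\hat\tau_v)\le\xi(\hat\tau_v)+1/n$, so
\[
G_v(\hat\tau_v)\le2\xi(\hat\tau_v)-G_v(\hat\tau_v)+\frac2n
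\le\sup_t\{2\xi(t)-\epsilon|t-t_v|\}+\omega_v(\epsilon)+\frac2n.
\]
We bound the supremum on each side of $t_v$ by offset symmetrization
\citep{liang2015}. Let $P$ and $P_n$ be the population and empirical laws, and
let $J_t$ indicate that $S$ lies between $t$ and $t_v$. On a fixed side,
$\xi(t)=\pm(P_n-P)\{(Z-v)J_t\}$ with a fixed sign. Put $A=\pm2(Z-v)+\epsilon/2$,
so that $|A|\le5/2$ and
\[
2\xi(t)-\epsilon|t-t_v|=(P_n-P)(AJ_t)-\tfrac\epsilon2(P_n+P)J_t.
\]
Replace $P$ by the empirical law of an independent sample, using Jensen's
inequality, and introduce independent random signs $\sigma_i$. The expected
supremum on this side is then at most
\[
\frac2n\,\E\sup_t\sum_{i=1}^n(\sigma_iA_i-\epsilon/2)J_t(S_i).
\]
Given the data, this supremum is the maximum of a walk with independent steps,
taken in order of distance from $t_v$. For $\beta=4\epsilon/25$ we have
$\E_\sigma e^{\beta(\sigma_iA_i-\epsilon/2)}\le
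e^{25\beta^2/8-\beta\epsilon/2}=1$. By the maximal inequality for nonnegative
supermartingales, the maximum exceeds $x$ with probability at most
$e^{-\beta x}$, so its mean is at most $1/\beta$. Each side therefore contributes
at most $25/(2n\epsilon)$. Both suprema are nonnegative, so adding them proves
\eqref{eq:oracle}.

(b) The hypothesis gives $\omega_v(\epsilon)\le\epsilon^2/(2\lambda)$. Take
$\epsilon=(\lambda/n)^{1/3}$ in \eqref{eq:oracle}.

(c) Define $F_v$ and $t_v$ for all real $v$. Since
$F_{v\pm\epsilon}(t)=F_v(t)\mp\epsilon(1-t)$, the map $v\mapsto t_v\in[0,1]$ is
nondecreasing. The optimality of $t_{v+\epsilon}$ and $t_{v-\epsilon}$ gives
$G_v(t)\ge\epsilon(t-t_{v+\epsilon})$ and $G_v(t)\ge\epsilon(t_{v-\epsilon}-t)$.
Hence $\omega_v(\epsilon)\le\epsilon(t_{v+\epsilon}-t_{v-\epsilon})$, whose
integral over $v\in(0,1)$ is at most $2\epsilon^2$. Taking $\epsilon=n^{-1/3}$ in
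\eqref{eq:oracle} yields $\int_0^1\Reg_v\,dv\le29n^{-2/3}$.

For $p\in[0,1]$ we have
$(Z-p)^2=Z^2-2\int_0^1(Z-v)\ind\{p\ge v\}\,dv$, a case of the mixture
representation of \citet{schervish1989}. For nondecreasing $g$, the set
$\{g\ge v\}$ is an upper interval, so $\E[(Z-v)\ind\{g(S)\ge v\}]\le F_v(t_v)$.
For $\hat f$ the same expectation is $\E F_v(\hat\tau_v)$. The difference of the
two risks is therefore at most $2\int_0^1\Reg_v\,dv\le58n^{-2/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:selection}}

\begin{proof}
Write $\pi=1-\theta$. Theorem~\ref{thm:point} gives $\E\pi(\hat\tau)=q$.

(a) A test point with score $\hat\tau+x<1$, $x\ge0$, lies in $\cR^{(k)}$ exactly
when fewer than $k$ of the other $m-1$ test scores lie in
$[\hat\tau,\hat\tau+x)$. This has probability $\Pbb(D>x)$, where $D$ is the $k$th
smallest of $m-1$ independent uniform variables, and $D=1$ if $k=m$. Take $D$
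independent of $\hat\tau$, and note that $\E D=k/m$. Since $\pi$ vanishes on
$[1,\infty)$, Theorem~\ref{thm:strata} applied conditionally on $D$ gives
\[
\E|\cR^{(k)}\cap\cH_0|=m\,\E\int_{\hat\tau}^{\hat\tau+D}\pi\le mq\,\E D=qk.
\]
In the same way,
$\E|\mathcal N^{(k)}\cap\cH_1|=m\,\E\int_{\hat\tau-D}^{\hat\tau}\theta\le vk$.

As $m\to\infty$, we have $D\to0$ in probability, while $mD/k$ has mean one and
second moment at most two. On $\{0<\hat\tau<1\}$ the cutoff is a calibration
score, and so is almost surely a Lebesgue point of $\pi$. On this event
$D^{-1}\int_{\hat\tau}^{\hat\tau+D}\pi\to\pi(\hat\tau)$ in $L^2$. By the
Cauchy--Schwarz inequality and independence, the limit inferior is at least
$\E[\pi(\hat\tau)\ind\{0<\hat\tau<1\}]=q-\Pbb(\hat\tau=0)$.

(b) Replacing $\cR$ by $\emptyset$ preserves the first bound in (a). Given the
calibration data, $U$ and the set $\cR$, the selected points are i.i.d.\ from
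the law conditioned on $S\ge\hat\tau$. For $\hat\tau<1$, the conditional mean of
the false discovery proportion is thus at most
\[
\frac1{1-\hat\tau}\int_{\hat\tau}^1\pi=q-\frac{F(\hat\tau)}{1-\hat\tau}.
\]
Put $V=(1-2Z)S$. Then $(Z-v)\ind\{S>t\}=q\ind\{V<-t\}-v\ind\{V>t\}$. Hence
$\sup_t|\widehat T(t)/n-F(t)|$ is at most the Kolmogorov distance between the
empirical and population laws of $V$. This distance exceeds $x$ with probability
at most $2e^{-2nx^2}$ \citep{massart1990}. For $x=(\gamma_n-2)/n$ the bound is
$1/n$.

Outside this exceptional event, $M(z)\ge\gamma_n$ and Lemma~\ref{lem:cutoff} imply
$F(\hat\tau)\ge(\gamma_n-1)/n-x=1/n$. The conditional mean above is then at most
$q-1/n$. If $nq\ge2$, it follows that
$\mathrm{FDR}(\cR^\dagger)\le(q-1/n)+1/n=q$. If $nq<2$, then
$M(z)\le nq<\gamma_n$, so $\cR^\dagger$ is empty.

For the last claim, $\cR^\dagger\ne\cR$ implies $\widehat T(t_v)<\gamma_n$. The
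left side is a sum of $n$ i.i.d.\ terms in $[-v,1-v]$ with mean $F(t_v)$, so
Hoeffding's inequality applies.

(c) Given the calibration data, $U$ and the test scores, the false discovery
proportion of $\mathcal A$ has mean
$(|\mathcal A|\vee1)^{-1}\sum_{j\in\mathcal A}\pi(S_{n+j})$. Each
$j\in\mathcal A$ has $S_{n+j}\ge\hat\tau$, and $\pi$ is nonincreasing. This mean
is therefore at most $\pi(\hat\tau)$, whose expectation is $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exch}}

\begin{proof}
The probability in question is $\sum_j\E[W_j\ind\{j\in\cH_0\}]/v'$. Fix $j$.
Form a word $\tilde y$ in the same way as $y$, but treat point $j$ as a
calibration point: it gives a $\zero$ if it is null and is omitted otherwise. This
word is unchanged when the $n+1$ observations indexed by $\{1,\dots,n,n+j\}$ are
permuted.

Give each null observation among these $n+1$ the weight of its position in
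$\tilde y$ at level $v'$, and give the others weight zero. These weights are
exchangeable, and by \eqref{eq:balance} their sum is at most $1-v'$. If $j$ is
null, then $y$ and $\tilde y$ differ only in the letter of $j$. By
\eqref{eq:w}, the weight given to $j$ is therefore $W_j\ind\{j\in\cH_0\}$. Its
expectation is at most $(1-v')/(n+1)$. Summing over $j$ gives the bound
$m(1-v')/\{(n+1)v'\}=q$.
\end{proof}

\section{The Limits of Local Error Control}

The first example shows that conservative imputation does not give our
guarantees. The second shows that no useful rule can protect the strongest
selections in the way that Theorem~\ref{thm:selection}(a) protects the weakest.

\begin{example}[Imputing a failure is not safe]\label{ex:zero}
Let $m=n\ge2$ and $q=1/(n+1)$. Let $\theta=1$ on $(0,1-1/n)$ and $\theta=0$ on
$[1-1/n,1)$. Consider the rule that selects when $\hat f_0\ge1-q$. With
probability $(1-1/n)^n\ge1/4$, all calibration scores lie below $1-1/n$. A zero
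inserted after $t$ ones then has fitted value $t/(t+1)$, so the rule selects
exactly the candidates above every calibration score.

Independently, with probability at least $1-e^{-1}$, some test score exceeds
$1-1/n$. Given which ones do, the remaining scores are i.i.d., and the largest of
them is a calibration score with probability at least $1/2$. When all three
events occur, the selection is nonempty and entirely false. The FDR and the
boundary FDR are thus both at least $(1-e^{-1})/8>0.07$, although $q$ can be
arbitrarily small.
\end{example}

\begin{example}[The top stratum cannot be protected]\label{ex:top}
Consider any rule that sees the calibration pairs $(S_i,Z_i)$ and the test
scores, and selects the candidates above some cutoff. Suppose that, for every
regression function, its highest-scoring selection is null with probability at
most $q$. Given $\theta$, let $\theta'$ agree with it below $1-a$ and vanish on
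$[1-a,1)$. The two laws of the observed data are within $na$ in total variation.
Under $\theta'$, the top candidate is null with probability at least $1-e^{-ma}$.
Hence
\[
\Pbb_\theta(\cR\ne\emptyset)\le q+na+e^{-ma}.
\]
Take $a=m^{-1/2}$ and let $m\to\infty$. In the limit the rule makes a selection
with probability at most $q$, however informative the score is. An assumption
such as monotonicity is therefore needed in Theorem~\ref{thm:selection}(c).
\end{example}

\end{document}
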